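# Combining double robustness with outlier robustness in causal small area estimation: optimal bias calibration and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small area estimator of a treatment effect should survive both a wrong model and outlying outcomes. We determine how far the two protections can be combined. The errors follow an unknown law that need not be symmetric or have a mean, and any fraction of them short of one may be outliers. For a single area we construct a bias correction with bounded influence that is learned from the other areas. If either the propensity model or the outcome model is right, its bias can be made to vanish with only two sampled units per area. The smallest attainable bias is exponentially small in the influence bound, and it stays away from zero unless strength is borrowed. For a domain of sample size $n$ we find the minimax error under every set of moment bounds on the misspecification, and one estimator that attains it in all cases. With known propensity scores and bounded misspecification the rate is $\log n/(\sqrt n\log\log n)$. If only the root mean squared errors $\Delta$ and $\Delta_e$ of the two models are controlled, it is $n^{-1/2}+\Delta(\Delta_e+n^{-1/4})$.

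*Keywords:* inverse propensity weighting, nested error model, representative outliers, robust predictive estimation, structure-agnostic lower bound.

## 1 Introduction

Registers often record who received a benefit, together with covariates, while the outcome is measured only in a survey that reaches a few units in each area. An evaluator who wants local effects must then rely on models for the treatment and the outcome, and either may be wrong. The outcomes, typically incomes or business turnover, also contain extreme values, one of which can ruin an area estimate.

Ranjbar, Salvati and Pacini (2020) address both problems. Their IPW-MQ estimator predicts the non-sampled outcomes by M-quantile regression (Chambers and Tzavidis, 2006) and applies inverse propensity weights to the completed population. They present it as doubly robust and resistant to outliers. They also observe a bias in simulations, and leave open how to calibrate it away. We show in Section 3 that the estimator is not doubly robust, so the question is whether any estimator has the intended properties.

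Later work on causal small area estimation has other aims. Reluga et al. (2025) and Ito and Sugasawa (2026) use augmented inverse propensity weighting (Robins et al., 1994), in which a residual has unbounded influence. Li, Zhang and Jiang (2026) derive the best predictor under a normal mixed model. For non-causal targets, Chambers (1986), Welsh and Ronchetti (1998), Chambers et al. (2014) and Ranjbar, Ronchetti and Sperlich (2021) add truncated residuals to a robust prediction, which removes part of its bias.

Outside small area estimation, Cantoni and de Luna (2018) construct doubly robust estimators with bounded influence, whose centring constants depend on the outcome distribution. Harada and Fujisawa (2021) assume symmetric potential outcomes and well separated outliers. Čížek and Čížková (2026) study breakdown points of double machine learning. Athey et al. (2023) handle thick tails in experiments through a parametric model for the effects. For a correct linear model, d'Orsi et al. (2021) obtain consistency even when most errors are outliers. Without outliers, Jin and Syrgkanis (2024) show that the usual product of the two model errors cannot be improved. To our knowledge, the corresponding limits under misspecification and outliers together were not known.

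We obtain two pairs of matching upper and lower bounds. Theorems 1 and 2 concern one area with a fixed sample size, where double robustness can only mean absence of bias. They give the trade-off between bias and influence. Theorems 3 and 4 concern any union of areas and give the minimax error. Both upper bounds rest on a polynomial inequality (Lemma 1) that is valid even when the characteristic function of the errors vanishes on most of an interval. This is what allows outliers to be in the majority.

Section 2 describes the setting, Section 3 treats single areas, Section 4 treats domains, and Section 5 concludes. The longer proofs are in the Supplementary Material.

## 2 Notation and assumptions

In each area $j=1,\dots,m$ we observe $n_j\ge2$ independent draws $(\mathbf x_{ij},W_{ij},Y_{ij})$ from the area population, independently across areas. The treatment $W_{ij}$ is binary, $Y_{ij}=Y_{ij}^{W_{ij}}$, and $E_j$ is expectation in area $j$. The propensity score is $e_j(\mathbf x)=E_j(W\mid\mathbf x)$.

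We are given a working propensity score $\tilde e_j(\mathbf x)$ and a working prediction $\tilde y_j(\mathbf x,w)$. They are treated as fixed, as when they are fitted to independent data. Write
$$
Y^w_{ij}=\tilde y_j(\mathbf x_{ij},w)+u_j+\theta w+r^w_{ij}+\epsilon_{ij},\qquad w=0,1. \tag{1}
$$
The constants $u_j$ and $\theta$ are unknown and unrestricted, so whole areas may be outlying. The remainders $r^w_{ij}$ are integrable random variables. They hold whatever the working model misses, including nonlinearity, heterogeneous effects and heteroscedastic noise. The decomposition is not unique, and our upper bounds hold for every version that meets the assumptions.

**Assumption 1 (unconfoundedness).** In each area, $W\perp(r^0,r^1)\mid\mathbf x$.

**Assumption 2 (overlap).** Both $e_j$ and $\tilde e_j$ take values in $[\kappa,1-\kappa]$, where $\kappa>0$.

**Assumption 3 (common outlier mechanism).** The error $\epsilon$ is independent of $(\mathbf x,W,r^0,r^1)$ and has the same law $F$ in all areas. For given $\sigma>0$ and $\alpha\in(0,1)$, $F([-\sigma,\sigma])\ge\alpha$.

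Nothing else is known about $F$. The assumption covers the contaminated errors simulated by Ranjbar et al. (2020). Proposition 2 shows that independence from the covariates cannot be dropped.

The area effect is $\tau_j=E_j(Y^1-Y^0)$, and its synthetic estimate is $\tau_j^{syn}=E_j\{\tilde y_j(\mathbf x,1)-\tilde y_j(\mathbf x,0)\}$. We use the normalised weights
$$
a_{ij}=\frac{W_{ij}/\tilde e_j(\mathbf x_{ij})}{E_j\{W/\tilde e_j(\mathbf x)\}},\qquad
b_{ij}=\frac{(1-W_{ij})/\{1-\tilde e_j(\mathbf x_{ij})\}}{E_j[(1-W)/\{1-\tilde e_j(\mathbf x)\}]},
$$
which are at most $\kappa^{-2}$. The two denominators and $\tau_j^{syn}$ are register averages, and we treat them as known.

A domain is specified by weights $\pi_j\ge0$ that sum to one. Its effect is $\tau=\sum_j\pi_j\tau_j$, with $\tau^{syn}$ defined likewise. Its effective sample size is $n=(\sum_j\pi_j^2/n_j)^{-1}$, which is the actual sample size under proportional allocation. The errors of the two working models are measured by
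$$
\delta_k=\max_w\Big(\sum_j\pi_jE_j|r^w|^k\Big)^{1/k},\quad k=1,2,\dots,\qquad
\delta_e=\Big(\sum_j\pi_jE_j(e_j-\tilde e_j)^2\Big)^{1/2}.
$$

Finally, let
$$
\beta_j=\operatorname{cov}_j(a,r^1)-\operatorname{cov}_j(b,r^0),\qquad \beta=\sum_j\pi_j\beta_j .
$$
This is the bias that augmented inverse propensity weighting would have if $\epsilon$ were absent. By Assumption 1, $a$ and $b$ may be replaced here by their conditional means given $\mathbf x$. Hence $\beta_j=0$ in each of two cases:

1. the propensity model is right, $\tilde e_j=e_j$;
2. the outcome model is right up to an area intercept and an area slope, so that $E_j(r^w\mid\mathbf x)$ does not depend on $\mathbf x$.

Hölder's inequality also gives, with $0\cdot\infty=0$,
$$
|\beta|\le2\kappa^{-2}\min(\delta_1,\delta_e\delta_2). \tag{2}
$$
Unless stated otherwise, $c$ and $C$, with or without subscripts, are positive constants that depend only on $\alpha$ and $\kappa$.

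## 3 Bias calibration for a single area

### 3.1 Weighting the predicted outcomes

The estimator of Ranjbar et al. (2020) is the difference of the two inverse propensity weighted population means, with predictions in place of the non-sampled outcomes. Theorem 1 of their arXiv paper states that it is doubly robust.

**Proposition 1.** *This estimator can be inconsistent when only the outcome model is right, and also when only the propensity model is right.*

*Proof.* Let $x$ be uniform on $\{0,1\}$, $e(x)=1/4+x/2$ and $Y^0=Y^1=x+\epsilon$ with standard normal $\epsilon$. The effect is zero. Let the sampling fraction tend to zero. With the correct prediction $x$ and $\tilde e=1/2$, the limit is $E(x\mid W=1)-E(x\mid W=0)=1/2$. With $\tilde e=e$ and the prediction $E(Y\mid W)=1/4+W/2$, which omits $x$, the limit is again $1/2$. ∎

Their proof cancels the weighted mean prediction errors of the two arms, which need not be equal. A correction based on the residuals is therefore required.

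### 3.2 An influence function learned from the other areas

Let $R_{ij}=Y_{ij}-\tilde y_j(\mathbf x_{ij},W_{ij})$. We compare treated and control units of the same area, which eliminates $u_j$. For a function $g$, put
$$
H_j(g)=\frac1{n_j(n_j-1)}\sum_{i\ne l}a_{ij}b_{lj}\,g(R_{ij}-R_{lj}),\qquad
\hat\varphi(t)=\sum_j\pi_jH_j(e^{\mathrm it\,\cdot}).
$$
Let $\xi$ be the difference of two independent errors. It is symmetric, and its characteristic function $f$ is nonnegative.

Let $G_j$ be the law of $T_j=\theta+r^1_{1j}-r^0_{2j}$ under the probability measure $a_{1j}b_{2j}\,dP$. Let $G=\sum_j\pi_jG_j$, with characteristic function $\varphi_G$. By (1) and Assumption 3,
$$
EH_j(g)=\int Eg(y+\xi)\,dG_j(y),\qquad
\varphi:=E\hat\varphi=\varphi_Gf,\qquad
\int y\,dG_j(y)=\tau_j-\tau_j^{syn}+\beta_j. \tag{3}
$$
We therefore want a bounded function $\psi$ with $E\psi(y+\xi)\approx y$. It must depend on $F$, which is not identified. In this section only, we assume that the heavy tails are confined to $\epsilon$ and the $u_j$.

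**Assumption 4.** In every area, $E_j\cosh(2T_j/\sigma)\le1+\kappa^4/2$.

After enlarging $\sigma$, this holds whenever $\theta$ is bounded and the remainders are uniformly sub-exponential.

Fix the area $j$ of interest and compute $\hat\varphi$ from the other areas, so that $\pi_j=0$. For an integer $N\ge1$ and the constant $C_0$ of Lemma 2, let
$$
\mathcal V_N=\Big\{v:[-1,1]\to\mathbb R:\ \int_{-1}^1v(t)^2(1+N^2t^2)^2\,dt\le C_0N^3\Big\}.
$$
Let $\hat v$ be the minimiser of least $L^2$ norm, over $\mathcal V_N$, of the convex criterion
$$
\max_{1\le l\le N}\Big|\int_{-1}^1t^l\,\operatorname{Re}\hat\varphi(t/\sigma)\,v(t)\,dt-1\{l=1\}\Big|. \tag{4}
$$
The calibrated estimator is
$$
\tilde\tau_j=\tau_j^{syn}+H_j(\hat\psi),\qquad \hat\psi(y)=\sigma\int_{-1}^1\sin(ty/\sigma)\,\hat v(t)\,dt .
$$
If the area sample has no treated unit or no control, it equals the synthetic estimate.

**Theorem 1.** *Under Assumptions 1–4, let $\mathcal D$ denote the data from the other areas. Then:*

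*(i) for every data set, $|\hat\psi(y)|\le C\min(|y|,N\sigma)$;*

*(ii) $E(\tilde\tau_j\mid\mathcal D)=\tau_j+\beta_j+B_j$, where $(EB_j^2)^{1/2}\le C\sigma N(2^{-N}+n^{-1/2})$;*

*(iii) $\operatorname{var}(\tilde\tau_j\mid\mathcal D)\le C\{\sigma^2+E\min(\epsilon^2,N^2\sigma^2)\}/n_j$.*

Take equal weights, two units per area and $N=\lceil\log m\rceil$. If either working model is right in area $j$, the bias is $O(m^{-1/2}\log m)$, although no outlier can move the estimate by more than $O(\log m)$. Both models may be wrong in all the other areas. By (iii), the variance has the usual order $1/n_j$ whenever $\epsilon$ has a finite variance.

### 3.3 Limits of calibration

Neither the exponential term nor the use of other areas can be avoided.

**Theorem 2.** *Consider the populations that satisfy Assumptions 1–4 with $e_j=\tilde e_j=1/2$ in all areas, and allow the constants to depend on $n_j$.*

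*(i) Let $L\ge1$. However many areas are sampled, every estimator with $|\check\tau_j-\tau_j^{syn}|\le L\sigma$ has absolute bias at least $\sigma e^{-CL}$ in one of these populations.*

*(ii) Every bounded estimator that uses only the data of area $j$ has absolute bias at least $c\sigma$ in one of these populations, however large its bound.*

Thus, with many areas and a large bound $L$, the smallest worst-case bias lies between $\sigma e^{-CL}$ and $\sigma e^{-cL}$. In particular, an influence bound of order $\log m$ is necessary and sufficient for a bias that decreases as a power of $m$.

## 4 Minimax estimation for unplanned domains

### 4.1 The estimator

We now drop Assumption 4 and estimate $\tau$ for arbitrary weights $\pi_j$. The domain may be one large area or many areas with two units each.

An M-estimator looks for a constant that centres the differences $R_{ij}-R_{lj}$. When $G$ is skewed, that constant is generally not the mean of $G$. We look instead for a *random* shift $S$ whose subtraction makes the differences symmetric. By (3), $S\sim G$ is such a shift. Define
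$$
\|g\|^2=\sup_{\ell>0}\int|g(t)|^2\omega_\ell(t)\,dt,\qquad
\omega_\ell(t)=\frac{\ell}{\pi(1+\ell^2t^2)},\qquad
\Phi_K(y)=\min(|y|,|y|^K).
$$
Fix $\gamma\in(0,1)$ and put $z_n=c_0\kappa^{-4}\{\log(2/\gamma)/n\}^{1/2}$, where $c_0$ is the numerical constant of Lemma 3. An integrable variable $S$ with characteristic function $\varphi_S$ is called

- *admissible* if $\|\operatorname{Im}(\hat\varphi\,\overline{\varphi_S})\|\le z_n$;
- *$K$-concentrated*, for an integer $K\ge1$, if $E\Phi_K\{(S-ES)/(K\sigma)\}\le n^{-1/2}$.

A $K$-concentrated variable is also $(K+1)$-concentrated. Choose an admissible $S$ that is $K$-concentrated for the smallest possible $K$, and set
$$
\hat\tau=\tau^{syn}+ES. \tag{5}
$$
Such an $S$ exists, because the normalised weighted empirical law of the differences is admissible. If there are no differences, take $S=0$. For given $K$ and $ES$, both constraints are convex in the law of $S$.

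Removing unknown symmetric noise through the phase of a characteristic function, and selecting a least dispersed solution, are ideas of Delaigle and Hall (2016). They estimate a whole distribution, which must have no symmetric component. The mean needs no such condition. Choosing the simplest law in a confidence set goes back to Donoho (1988), and Kotekal and Gao (2024) use characteristic functions in another robust location problem.

For a sequence $\boldsymbol\delta=(\delta_k)$, define
$$
\Lambda_n(\boldsymbol\delta)=\min_{k\ge1}\big\{k\sigma+n^{1/(2k)}\delta_k\big\}.
$$

**Theorem 3.** *Under Assumptions 1–3, if $n\ge C\log(2/\gamma)$, then with probability at least $1-\gamma$ every version of (5) satisfies*
$$
|\hat\tau-\tau-\beta|\le C\,\Lambda_n(\boldsymbol\delta)\sqrt{\frac{\log(2/\gamma)}n}.
$$

In particular, with $\gamma=1/n$ and $\delta_2$ bounded, $\hat\tau$ is consistent if either working model is right, uniformly over $F$ and the area effects. The estimator does not use $F$, $\alpha$, $\delta_e$ or any $\delta_k$.

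### 4.2 Optimality

A *profile* is a sequence $\Delta_k\in(0,\infty]$ with $\Delta_1<\infty$ such that $1,\Delta_1,\Delta_2^2,\Delta_3^3,\dots$ is log-convex. The $L^k$ norms of any nonzero integrable variable form a profile.

**Theorem 4.** *Let $\tilde e_j=1/2$ and $\kappa\le1/4$. Suppose that the covariates have no atoms and that $\pi_j=n_j/n$ in the areas of the domain. For every profile $\boldsymbol\Delta$, every $\Delta_e\ge0$ and every estimator $\check\tau$, there is a population satisfying Assumptions 1–3, $\delta_e\le\Delta_e$ and $\delta_k\le\Delta_k$ for all $k$, in which*
$$
|\check\tau-\tau|\ge c\Big\{\min(\Delta_1,\Delta_e\Delta_2)+\frac{\Lambda_n(\boldsymbol\Delta)}{\sqrt n}\Big\} \tag{6}
$$
*with probability at least $1/3$. The law $F$ can be taken to be a normal law with contamination fraction $1-\alpha$. The estimator may know $F$ and use any finite number of register records $(\mathbf x,W)$.*

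By (2) and Theorem 3, for fixed $\gamma$ and $n\ge C\log(2/\gamma)$, the estimator (5) attains the order (6) for all profiles at once. Table 1 evaluates it in the main cases. The second row follows by taking $k$ near $2\log n/\log\log n$.

**Table 1.** Minimax error when the propensity scores are known and $\sigma=1$.

| Remainders | $\Delta_k$ | Order of the error |
|---|---|---|
| Polynomially small | $n^{-s}$, $s>0$ | $n^{-1/2}$ |
| Bounded or sub-Gaussian | $1$ or $\sqrt k$ | $n^{-1/2}\log n/\log\log n$ |
| Sub-exponential | $k$ | $n^{-1/2}\log n$ |
| $p$ finite moments | $1$ for $k\le p$, then $\infty$ | $n^{-(p-1)/(2p)}$ |

If only mean squared errors are controlled, so that $\Delta_1=\Delta_2=\Delta$ and $\Delta_k=\infty$ for $k>2$, the rate for $\sigma=1$ and $\Delta_e\le1$ is
$$
n^{-1/2}+\Delta\,(\Delta_e+n^{-1/4}).
$$
Outliers therefore act like an extra propensity error of size $n^{-1/4}$. In this class, root-$n$ accuracy requires $\Delta=O(n^{-1/4})$ even in a randomised experiment.

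If the chance of an outlier varies with the covariates in an unknown way, uniform consistency is lost.

**Proposition 2.** *In the design of Theorem 4, let $e_j=1/2$ and $|r^w|\le\sigma$. Allow the law of $\epsilon$ given $\mathbf x$ to be any symmetric law with mass at least $\alpha$ on $[-\sigma,\sigma]$. For every $n$, every estimator errs by at least $(1-\alpha)\sigma/6$ with probability at least $1/3$ in some such population.*

## 5 Conclusion

Double robustness and outlier robustness are compatible when the outlier mechanism is common to all units. A single area obtains both by borrowing its influence function from the other areas. For a domain, the cost of combining them is the factor $\Lambda_n$, which is nearly logarithmic for light-tailed misspecification and polynomial when only finitely many moments are controlled.

The results are sharp up to constants, which in Theorem 2(i) sit in the exponent. We have not optimised these constants or studied the estimators numerically. We have treated the working models, the register averages and $\sigma$ as given, and have not allowed misclassified treatments. Theorem 1 supplies the nearly unbiased, finite-variance estimates that area-level shrinkage methods take as input, and the analysis of that second stage remains to be done.

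## References

Athey, S., P. J. Bickel, A. Chen, G. W. Imbens and M. Pollmann (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Cantoni, E. and X. de Luna (2018). Robust semiparametric inference with missing data. arXiv:1803.08764.

Chambers, R. (1986). Outlier robust finite population estimation. *J. Amer. Statist. Assoc.* 81.

Chambers, R., H. Chandra, N. Salvati and N. Tzavidis (2014). Outlier robust small area estimation. *J. R. Stat. Soc. B* 76.

Chambers, R. and N. Tzavidis (2006). M-quantile models for small area estimation. *Biometrika* 93.

Čížek, P. and V. Čížková (2026). Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

Delaigle, A. and P. Hall (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* 78.

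Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

d'Orsi, T., G. Novikov and D. Steurer (2021). Consistent regression when oblivious outliers overwhelm. *Proc. ICML*.

Harada, K. and H. Fujisawa (2021). Outlier-resistant estimators for average treatment effect in causal inference. arXiv:2106.13946.

Ito, T. and S. Sugasawa (2026). Causal small area estimation with survey-only covariates. arXiv:2605.03285.

Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, Y., J. Zhang and J. Jiang (2026). Small area causal inference. arXiv:2611.22339.

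Ranjbar, S., E. Ronchetti and S. Sperlich (2021). New bias calibration for robust estimation in small areas. arXiv:2101.04390.

Ranjbar, S., N. Salvati and B. Pacini (2020). Estimating heterogeneous causal effects in observational studies using small area predictors. arXiv:2001.03719.

Reluga, K., D. Kong, S. Ranjbar, N. Salvati and M. van der Laan (2025). The impact of job stability on monetary poverty in Italy: causal small area estimation. arXiv:2502.12376.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Welsh, A. H. and E. Ronchetti (1998). Bias-calibrated estimation from sample surveys containing outliers. *J. R. Stat. Soc. B* 60.

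# Supplementary Material

By rescaling we take $\sigma=1$, except in Section S3.

## S1 Three lemmas

The first lemma is proved by a weighted $L^2$ argument of Carleman type.

**Lemma 1.** *Let $h$ be a nonnegative characteristic function that vanishes outside $[-1,1]$, and let $I=\int h$. Every real polynomial $q$ of degree at most $D$ with $q(0)=0$ satisfies*
$$
q'(0)^2\le23\lambda^3\int q^2h,\qquad\lambda=\pi(D+2)/I .
$$

*Proof.* Let $\mu$ be the symmetric probability density with characteristic function $h$. For $\operatorname{Im}z\ge0$ put
$$
\Psi(z)=\int e^{\mathrm iz|x|}\mu(x)\,dx,\qquad U(z)=\exp\Big(\mathrm i\lambda\int_0^z\Psi\Big).
$$
These functions are continuous on the closed half-plane and analytic inside it. Since $|\Psi|\le1$, we have $|U(z)|\ge e^{-\lambda|z|}$. For real $t$, $\operatorname{Re}\Psi(t)=h(t)$ and
$$
\operatorname{Im}\int_0^t\Psi=\int\frac{1-\cos tx}{|x|}\,\mu(x)\,dx\ge0,
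$$
so $|U(t)|\le1$.

Fourier inversion gives $\Psi(z)=(\mathrm i/\pi)\int h(t)(z-t)^{-1}dt$ for $\operatorname{Im}z>0$. At infinity, therefore, $\Psi(z)=\mathrm iI/(\pi z)+O(|z|^{-2})$ and $U(z)=O(|z|^{-D-2})$. It follows that $Q=qU$ is $O(|z|^{-2})$ and $Q'=(q'+\mathrm i\lambda\Psi q)U$ is $O(|z|^{-3})$.

By the Paley–Wiener theorem, $Q(z)=\int_0^\infty e^{\mathrm izx}g(x)\,dx$ for some $g\in L^2$. Plancherel's identity and the fact that $q$ is real give
$$
A^2:=\int_0^\infty x|g|^2dx=\frac1{2\pi}\operatorname{Re}\int\overline Q\,(-\mathrm iQ')\,dt=\frac\lambda{2\pi}\int q^2|U|^2h\le\frac\lambda{2\pi}\int q^2h. \tag{7}
$$
By Cauchy–Schwarz, $|Q'(z)|\le A/(2\operatorname{Im}z)$. Using complex conjugation in the lower half-plane, we obtain for all non-real $z$
$$
|q'(z)|\le\lambda|q(z)|+\frac{Ae^{\lambda|z|}}{2|\operatorname{Im}z|}. \tag{8}
$$

Let $r=1/(4\lambda)$ and $M=\max_{|z|\le r}|(r^2-z^2)q'(z)|$. The maximum is attained on the circle $|z|=r$. There $|r^2-z^2|=2r|\operatorname{Im}z|$, and for $0\le s\le1$,
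$$
|r^2-z^2|\le|r^2-s^2z^2|+(1-s^2)r^2\le2|r^2-s^2z^2| .
$$
Since $q(z)=z\int_0^1q'(sz)\,ds$, it follows that $|(r^2-z^2)q(z)|\le2rM$ on the circle. Multiplying (8) by $|r^2-z^2|$ gives $M\le M/2+e^{1/4}rA$. Hence $|q'(0)|\le M/r^2\le12\lambda A$, and (7) completes the proof. ∎

**Lemma 2.** *There is $C_0=C_0(\alpha)$ with the following property. Let $\rho$ be the characteristic function of a symmetric law with mass at least $\alpha^2/2$ on $[-3,3]$. For every $N\ge1$ there is $v\in\mathcal V_N$ with $\int_{-1}^1t^l\rho v\,dt=1\{l=1\}$ for $l=1,\dots,N$.*

*Proof.* Take $h(t)=\rho(t)^2(1-|t|)_+$, a product of characteristic functions. If $X$ has characteristic function $\rho^2$, then $P(|X|\le6)\ge\alpha^4/4$, so
$$
I=E\{\sin(X/2)/(X/2)\}^2\ge\alpha^4(\sin3)^2/36 .
$$
With $M=2N+1$, the function $J(t)=\{\sin(M\arcsin t)/(Mt)\}^2$ is a polynomial of degree $4N$. It satisfies $J(0)=1$ and $0\le J(t)\le2/(1+N^2t^2)$ on $[-1,1]$.

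Let $p$ be a real polynomial of degree at most $N$ with $p(0)=0$. Lemma 1 for $q=pJ$ gives
$$
p'(0)^2\le C_0N^3\int_{-1}^1\Big(\frac{p\rho}{1+N^2t^2}\Big)^2dt .
$$
By the Riesz representation theorem there is $g$ with $\int g^2\le C_0N^3$ and $p'(0)=\int_{-1}^1 p\rho g/(1+N^2t^2)\,dt$ for all such $p$. Take $v=g/(1+N^2t^2)$. ∎

For every $v\in\mathcal V_N$ and every bounded $g$, Cauchy–Schwarz gives
$$
\int|v|\le CN,\qquad\int|tv|\le C,\qquad\int|gv|\le CN\|g\|. \tag{9}
$$

**Lemma 3.** *For a numerical constant $c_0$, $E\|\hat\varphi-\varphi\|^2\le c_0^2\kappa^{-8}/n$ and $P(\|\hat\varphi-\varphi\|>z_n)\le\gamma$.*

*Proof.* Constants in this proof are numerical. The function $\hat\varphi$ is the average, over permutations within areas, of statistics that use $\lfloor n_j/2\rfloor$ disjoint ordered pairs in area $j$. Each is a sum $\sum_ic_ie^{\mathrm itD_i}$ of independent terms, with mean $\varphi$ and $\sum_i c_i^2\le3\kappa^{-8}/n$. By convexity and symmetrisation with independent random signs $s_i$,
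$$
E\|\hat\varphi-\varphi\|^2\le4E\sup_\ell\sum_{i,l}s_is_lc_ic_le^{-|D_i-D_l|/\ell}
\le4E\sum_ic_i^2+8E\max_{y\ge0}\Big|\sum_{i<l}s_is_lc_ic_l1\{|D_i-D_l|\le y\}\Big|.
$$
The last step uses that the exponential kernel is a mixture of the indicators.

Condition on the data and order the pairs by $|D_i-D_l|$. The maximum is then at most a maximum of partial sums $S_k$. We use two standard facts:

- A quadratic polynomial $X$ in random signs satisfies $EX^4\le81(EX^2)^2$ (Bonami's inequality).
- If $E|S_k-S_{k'}|^4\le(\sum_{k'<i\le k}\nu_i)^2$ for all $k'<k$, with $\nu_i\ge0$, then $P(\max_k|S_k|\ge y)\le C(\sum_i\nu_i)^2/y^4$ (Billingsley, 1968, Theorem 12.2).

The products $s_is_l$ are orthonormal, so the second fact applies with $\nu=9c_i^2c_l^2$ for the pair $(i,l)$. The expected maximum is thus at most $C\sum_ic_i^2$, which proves the first claim.

Replacing one unit of area $j$ changes $\|\hat\varphi-\varphi\|$ by at most $2\kappa^{-4}\pi_j/n_j$. The squares of these bounds sum to $4\kappa^{-8}/n$. McDiarmid's inequality gives the second claim, after enlarging $c_0$. ∎

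## S2 Proof of Theorem 1

Part (i) follows from (9). The variance of a U-statistic of order two is at most $2/n_j$ times the second moment of its kernel. Together with (i) and Assumption 4, this gives (iii).

For (ii), the bound $ab\le\kappa^{-4}$ and Assumption 4 show that $\cosh(2y)$ has integral at most $3/2$ under both $G_j$ and $G$. Put
$$
\chi(t)=\int\cos(ty)\,dG(y),\qquad k(t)=\chi(t)^{-1}\int\sin(ty)\,dG_j(y).
$$
On the complex disc $|t|<2$ we have $|\chi-1|\le1/2$, so $k$ is analytic and $|k|\le3$. Thus $k(t)=\sum_{l\ge1}k_lt^l$, with $|k_l|\le3\cdot2^{-l}$ and $k_1=\int y\,dG_j$.

The function $\rho=\operatorname{Re}\varphi=\chi f$ is the characteristic function of $T+\xi$ multiplied by a random sign, where $T\sim G$. Markov's inequality gives $P(|T|\le1)\ge1/2$, and $P(|\xi|\le2)\ge\alpha^2$. Lemma 2 therefore applies to $\rho$.

By (9), the function supplied by Lemma 2 makes (4) at most $CN\|\hat\varphi-\varphi\|$. The same bound holds for the minimiser $\hat v$, and a second use of (9) gives
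$$
\max_{1\le l\le N}\Big|\int t^l\rho\hat v-1\{l=1\}\Big|\le2CN\|\hat\varphi-\varphi\| .
$$
By (3) and the independence of the areas,
$$
E\{H_j(\hat\psi)\mid\mathcal D\}=\int k\rho\hat v=\sum_{l\ge1}k_l\int t^l\rho\hat v .
$$
For $l>N$ the integrals are at most $CN$ in absolute value. So the sum differs from $k_1=\tau_j-\tau_j^{syn}+\beta_j$ by at most $CN(\|\hat\varphi-\varphi\|+2^{-N})$. Lemma 3 completes the proof. ∎

## S3 Proof of Theorem 2

Choose the unit of measurement so that $\sigma\ge1$ is a constant with $\cosh(2/\sigma)\le1+\kappa^4/2$. Assumption 4 then holds whenever $|T_j|\le1$ in all areas. We may take $\tilde y=0$ and all area intercepts equal to zero.

**Part (i).** Let $\theta=0$, $\varrho=1-\alpha$, $\eta=1/(16n_jL\sigma)$ and $p=\eta/(16n_j)$. For $\zeta\in\mathcal I=[\varrho/4,\varrho/2]$, let $F_\zeta$ have probability generating function
$$
\frac{\alpha(1+\zeta)}{(1-\varrho s)(1+\zeta s)}.
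$$
Its coefficients are proportional to $\varrho^{i+1}-(-\zeta)^{i+1}\ge0$, and its mass at zero is at least $\alpha$.

Let all remainders be Bernoulli with success probability $\zeta/(1+\zeta)$, independently of everything else. Every outcome then has generating function $\alpha/(1-\varrho s)$. So the law of the data does not depend on $\zeta$, and $\tau_j=0$.

Now raise the success probability of $r^1$ by $p$ in area $j$ only, so that $\tau_j=p$. The generating function of a treated outcome in that area changes by
$$
p(1+\zeta)\,\frac{\alpha}{1-\varrho s}\Big\{-1+\frac{(1+\zeta)s}{1+\zeta s}\Big\}.
$$
This expression is analytic in complex $\zeta$ with $|\zeta|<1$. On the disc $|\zeta|\le1-\eta/2$, the absolute values of its coefficients sum to at most
$$
V=\frac{2p|1+\zeta|^2}{1-|\zeta|}\le\frac{4p|1+\zeta|^2}\eta\le\frac1{n_j}.
$$
The resulting change $B(\zeta)$ in $E\check\tau_j$ therefore extends analytically to this disc, where
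$$
|B(\zeta)|\le L\sigma\{(1+V)^{n_j}-1\}\le2n_jL\sigma V\le\frac{p|1+\zeta|^2}{2\eta^2}.
$$

Consider $g(\zeta)=\eta^2\{B(\zeta)-p\}/\{p(1+\zeta)^2\}$. It satisfies $|g|\le5$ on the disc and $|g(-1+\eta)|\ge1/2$. Suppose that all absolute biases are at most $b\le1$. Then $|B-p|\le2b$ on $\mathcal I$, and hence $|g|\le2b$ there.

Since $\log|g|$ is subharmonic, $1/2\le5(2b/5)^{\omega}$, where $\omega$ is the harmonic measure of $\mathcal I$ in the disc slit along $\mathcal I$, evaluated at $-1+\eta$. This harmonic measure is at least $c$ on the circle $|\zeta|=3/4$, by comparison with the disc of radius $7/8$. Comparison with $\log\{(1-\eta/2)/|\zeta|\}$ on the outer annulus then gives $\omega\ge c\eta$. Hence $b\ge10^{-1/(c\eta)}\ge\sigma e^{-CL}$.

**Part (ii).** Take $r^0=r^1=0$ and $\theta\in\{0,1\}$. Let $\epsilon$ be zero with probability $1-\eta$ and uniform on $[0,A]$ otherwise. The difference $P(\eta)$ between the expectations of the estimator under $\theta=1$ and $\theta=0$ is a polynomial in $\eta$ of degree at most $n_j$.

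As the estimator is bounded, $|P(1)|\le1/2$ for large $A$. All norms on polynomials of degree at most $n_j$ are equivalent, so $|1-P(\eta)|\ge c$ for some $\eta\in[0,1-\alpha]$. One of the two biases is then at least $c/2$. ∎

## S4 Proof of Theorem 3

Work on the event $\|\hat\varphi-\varphi\|\le z_n$ of Lemma 3, with the data held fixed. Let $T\sim G$. Since $\varphi\overline{\varphi_G}$ is real, $T$ is admissible.

The weights are at most $\kappa^{-2}$, so $(E|T-ET|^k)^{1/k}\le4\kappa^{-2}\delta_k$. Also $\Phi_K(y)\le|y|^k$ for $1\le k\le K$. Take $k$ to attain $\Lambda_n(\boldsymbol\delta)$. Then $T$ is $K$-concentrated for
$$
K=\lceil k+4\kappa^{-2}n^{1/(2k)}\delta_k\rceil\le C\Lambda_n(\boldsymbol\delta).
$$
The selected $S$ is therefore $K$-concentrated too. Take it independent of $T$, and write $T-S=d+Z$ with $d=ET-ES$. By (3), $|d|=|\hat\tau-\tau-\beta|$. Admissibility of $S$ and the inequality $|y|\le1+\Phi_K(y)$ give
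$$
\|f(t)\,E\sin\{t(d+Z)\}\|\le2z_n,\qquad E|Z|\le4K. \tag{10}
$$

**Step 1: $|d|\le C_1K$.** Suppose that $|d|\ge1$, and put $V=\int\sin^2(td)f^2\omega_{|d|}\,dt$. We have $|E\sin\{t(d+Z)\}-\sin td|\le\min(2,4K|t|)$ and $\omega_{|d|}(t)\le1/(\pi|d|t^2)$. So (10) yields
$$
V\le8z_n^2+21K/|d| .
$$
For a lower bound, let $\xi'$ be an independent copy of $\xi$. For integers $l$ put
$$
I_l=\int\cos(2ltd)f^2\omega_{|d|}\,dt=E\exp(-|\xi+\xi'-2ld|/|d|).
$$
Then $I_0\ge c_1:=\alpha^4e^{-4}$ and $\sum_lI_l\le3$. Some $l$ with $1\le l\le\lceil6/c_1\rceil$ therefore has $I_l\le c_1/2$. Since $|\sin ly|\le l|\sin y|$,
$$
c_1/2\le I_0-I_l\le2l^2V .
$$
Thus $V\ge c_2$. The condition on $n$ ensures that $8z_n^2\le c_2/2$, and so $|d|\le42K/c_2$.

**Step 2: $|d|\le CKz_n$.** Let $N=C_2K$ for an integer $C_2\ge9$ to be chosen. Take $v$ from Lemma 2 with $\rho=f$, and put $g(y)=\int_{-1}^1\sin(ty)fv\,dt$.

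Expanding the sine to degree $N-1$ and using (9), we get $|g(y)-y|\le CN|y|^N/N!$. Also $|g(y)-y|\le CN+|y|$. Since $N!\ge(N/3)^N$, these bounds combine to
$$
|g(y)-y|\le C_3N\Phi_N(3y/N),
$$
where $C_3$ does not depend on $C_2$. As $\Phi_N$ increases with $|y|$ and $N\ge9K$,
$$
E\Phi_N\Big\{\frac{3(d+Z)}N\Big\}\le\Phi_N\Big(\frac{9d}N\Big)+E\Phi_K\Big(\frac{T-ET}K\Big)+E\Phi_K\Big(\frac{S-ES}K\Big)\le\frac{81d^2}{N^2}+\frac2{\sqrt n}.
$$
By (9) and (10), $|Eg(d+Z)|\le CNz_n$. Since $EZ=0$, Step 1 gives
$$
|d|\le CNz_n+\frac{2C_3N}{\sqrt n}+\frac{81C_1C_3}{C_2}|d| .
$$
Choosing $C_2\ge162C_1C_3$ proves the theorem. ∎

## S5 Proofs of Theorem 4 and Proposition 2

We combine the random partitions of Robins and Ritov (1997) with moment matching, as in Lepski et al. (1999). Throughout, $r^0=0$ and $u_j=0$, and $\theta=0$ unless stated otherwise. Areas outside the domain have unconstrained remainders, and we give them the same law under all hypotheses.

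**Reduction.** Let $\Pi$ be a finitely supported law for the type $(r^1,e)$ of a unit, with $e$ symmetric about $1/2$. Split the covariate space of each area into $M$ equally likely cells. Assign each type other than $(0,1/2)$ to $\lfloor M\Pi(\text{type})\rfloor$ cells chosen at random, and give the remaining cells the type $(0,1/2)$.

For every assignment, $\delta_k$ and $\delta_e$ are at most their values under $\Pi$, and the denominators of the weights equal one. As $M\to\infty$, $\tau$ tends to its value under $\Pi$. Also, the law of any finite set of records tends in total variation to the law in which each unit draws its type from $\Pi$, independently of the covariates and of the other units.

Suppose that two such limiting laws are within total variation $1/4$ and that their effects differ by $g$. By Le Cam's two-point argument, every estimator then errs by at least $g/3$, with probability at least $1/3$, for some assignment. We construct three such pairs.

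Write $M_k=\Delta_k^k$ and $M_0=1$. If $M_K<\infty$ for some $K\ge1$, log-convexity gives
$$
M_k\ge qb^k\ \text{ for all }k\ge0,\qquad\text{where } b=M_K/M_{K-1},\quad q=M_Kb^{-K}\le1. \tag{11}
$$

**The error law.** Let $K=\lfloor\Lambda_n(\boldsymbol\Delta)/2\rfloor$ and $\ell=c_3K$, where $c_3\le1/(2e)$ is chosen below. Let $\epsilon=\epsilon_1+\epsilon_2+\ell\epsilon_3$, with independent terms:

- $\epsilon_1\sim\mathcal N(0,s^2)$, with $s$ so small that $P(|\epsilon_1|\le1)\ge\alpha^{1/3}$;
- $\epsilon_2$ has density $(1-\cos\lambda x)/(\pi\lambda x^2)$, with $\lambda$ so large that $E\exp\{-\epsilon_2^2/(2s^2)\}\ge\alpha^{1/3}$;
- $P(\epsilon_3=i)=(1-\varrho)\varrho^i$ for $i\ge0$, with $1-\varrho=\alpha^{1/3}$.

By the symmetry of $\epsilon_2$, the density $h_0$ of $\epsilon_1+\epsilon_2$ is at least $\alpha^{1/3}$ times that of $\epsilon_1$. So the density $h$ of $\epsilon$ is at least $\alpha^{2/3}$ times that of $\epsilon_1$. Hence $F$ is a contaminated normal law that satisfies Assumption 3.

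The density of $\epsilon_2$ extends to an entire function bounded by $Ce^{\lambda|\operatorname{Im}z|}/(1+|z|^2)$, and $h_0(x)\ge c/(1+x^2)$. Cauchy's estimate on circles of radius $k$, followed by convolution with the normal law, gives $|h_0^{(k)}(x-y)|\le C^kh_0(x)$ for $k\ge1$ and $|y|\le k$. Mixing over $\epsilon_3$, we obtain
$$
|h^{(k)}(x-y)|\le C_4^kh(x)\quad(k\ge1,\ |y|\le k),\qquad h(x-\ell)\le h(x)/\varrho, \tag{12}
$$
where $C_4$ does not depend on $c_3$.

**First pair.** Take $r^1=0$ and $e=1/2$, with $\theta=0$ or $\theta=c/\sqrt n$. By (12), the $\chi^2$ divergence per sampled unit is at most $Cc^2/n$. For small $c$ the total variation is at most $1/4$, and the gap is $c/\sqrt n$.

**Second pair.** Suppose that $K\ge1$. Let $e=1/2$ and $p=c_4/\sqrt n$, with $c_4\le1/2$. The definition of $\Lambda_n$ gives $M_k\ge K^k/\sqrt n$ for $1\le k\le K$. We define a signed measure $D$ with total mass one and mean $\ell$, taking $b$ and $q$ from (11).

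If $M_K=\infty$ or $b\ge\ell$, let $D$ be the point mass at $\ell$. Then $p\ell^k\le M_k$ for $k\le K$, and log-convexity extends this to $k>K$.

Otherwise let $D$ put mass $L_i(\ell)$ at $ib/K$, $i=0,\dots,K$, where the $L_i$ are the Lagrange polynomials of these nodes. Its total variation is at most
$$
\sum_{i=0}^K\frac{(\ell K/b)^K}{i!\,(K-i)!}\le(2e\ell/b)^K\le(K/b)^K .
$$
So $p|D|$ has mass at most $c_4q$, and by (11) its $k$th moment is at most $M_k$. The Lagrange remainder formula and (12) give, for small $c_3$,
$$
|(D*h)(x)-h(x-\ell)|\le\frac{(C_4\ell)^{K+1}}{(K+1)!}\,h(x)\le h(x).
$$

In both cases $|D*h-h|\le(2+1/\varrho)h$. Let the two laws of $r^1$ be $pD^+$ and $pD^-$, each completed to a probability by an atom at zero. They satisfy the moment bounds, and their means differ by $p\ell$.

The two densities of a treated residual are at least $h/2$ and differ by $p(D*h-h)$. The $\chi^2$ divergence per unit is therefore at most $Cc_4^2/n$. For small $c_4$ the total variation is at most $1/4$, and the gap is $c_3c_4K/\sqrt n$. Since $1+K\ge\Lambda_n(\boldsymbol\Delta)/2$, the first two pairs give the second term of (6).

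**Third pair.** Let $\Delta_e>0$. If $M_2<\infty$, take $b$ and $q$ from (11) with index $2$. Otherwise take $q=\min(1,\Delta_e^2)$ and $b=M_1/q$. Let $t=\min(1/2,\Delta_e/\sqrt q)$.

Under the first law, the types $(b,(1+t)/2)$ and $(-b,(1-t)/2)$ each have probability $q/2$. Under the second, the types $(\pm b,1/2)$ have probabilities $q(1\pm t)/2$. The remaining mass is at $(0,1/2)$. Both laws meet the constraints, and they give the records the same distribution. The gap is
$$
qbt\ge\tfrac12\min(\Delta_1,\Delta_e\Delta_2).
$$
Taking the largest of the three gaps proves Theorem 4. ∎

**Proof of Proposition 2.** Let $\eta=1-\alpha$. Each error is either zero or an outlier, uniform on $[-A,A]$, and the outlier probability is now part of the type.

Under the first law, half of the units have $r^1=1$ and outlier probability $\eta$. The other half have $r^1=-1$ and outlier probability zero. Under the second law, all units have outlier probability $\eta/2$, and $r^1$ equals $1$ with probability $(1-\eta)/(2-\eta)$ and $-1$ otherwise.

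The control residuals have the same law in both cases. In both, the treated residuals have atoms of mass $(1-\eta)/2$ at $1$ and $1/2$ at $-1$. Their continuous parts differ by $O(1/A)$ in total variation. The effects differ by $\eta/(2-\eta)\ge\eta/2$, and the reduction above applies for large $A$. ∎
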